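# When does imitation lead to minimax play?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two infinite populations are matched to play a game. Individuals have no memory and use Schlag's adjusted proportional imitation rule, which is based on two observations. Suppose that with positive probability, however small, an individual observes two others who faced the same opposing action as she did. We show that in continuous time play then converges exponentially fast to a Nash equilibrium, in every finite zero-sum game and from every interior state. Among Schlag's improving rules with a positive switching rate that does not depend on the actions, convergence in all zero-sum games holds exactly when this rate is affine and strictly decreasing. Under purely random sampling, interior states still converge on an open set of bimatrix games containing almost every zero-sum game, but completely mixed equilibria are approached only at rate $t^{-1/2}$. With one observation, no imitating rule makes a mixed equilibrium asymptotically stable.

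*JEL classification numbers:* C72, C73.

*Keywords:* imitation, double sampling, zero-sum game, minimax, adjusted replicator dynamic.

## 1 Introduction

This paper continues the analysis of double sampling by Schlag [16]. In his model, individuals without memory observe two others between their choices. The rule he selects as optimal, *adjusted proportional imitation*, has a curious feature: one of the observed individuals is more likely to be imitated the lower the payoff of the *other* one. Schlag ends by deriving the dynamic that this rule generates in a game. He does not determine whether it leads to equilibrium.

With one observation the optimal rule yields the replicator dynamic [17], which does not converge to completely mixed equilibria of zero-sum games [12]. Hofbauer and Schlag [11] show that a second observation restores convergence in cyclic $2\times2$ games, in the continuous time limit. We treat games of any size and find that it matters who is observed. Call two individuals *peers* if their opponents chose the same action. For infinite populations in continuous time, starting from an interior state, we obtain the following.

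i) If peers are sampled with any positive probability, adjusted proportional imitation converges exponentially fast to an equilibrium in **every** zero-sum game. The equilibrium need not be unique or interior. The result also holds in discrete rounds when revisions are sufficiently rare.

ii) Consider Schlag's improving rules with a positive switching rate that does not depend on the actions. Under such sampling they converge in every zero-sum game if and only if this rate is affine and strictly decreasing. His optimal rule has the largest such rate.

iii) Under purely random sampling, as in [16], his rule converges on an open set of bimatrix games that contains almost every zero-sum game. Completely mixed equilibria in this set are approached at the exact rate $t^{-1/2}$.

iv) With one observation, no imitating rule makes a mixed equilibrium asymptotically stable. Under random sampling, no finite sample size beats the order $t^{-1/2}$ at a regular completely mixed equilibrium, apart from a null set of initial states. This last statement concerns rules that achieve a fixed fraction of the improvement of proportional imitation.

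The reason for i) is the curious feature mentioned above. When the observed individuals are peers, it makes the population act as if it anticipated its opponents' next move, although nobody forecasts anything or observes an opponent.

Several earlier ideas are related. That adjusting faster when payoffs are low can stabilize $2\times2$ games is known from Maynard Smith's adjusted replicator dynamic [14, Appendix J] and from Bowling and Veloso [5]. For a related reinforcement model, Beggs [2] proves that average payoffs converge in constant-sum games, and that strategies converge to a unique equilibrium if it is pure or the game is $2\times2$. Result iii) also covers Maynard Smith's dynamic. The closest precedents for i) are Laslier and Laslier [13] and Grilli et al. [8], who stabilize a single population playing a tournament by letting three alternatives compete instead of two.

Convergence in zero-sum games is also known for dynamics that introduce unused actions [10], that carry memory [1, 18, 19], or that compute a correction from derivatives of the payoffs [15]. Our individuals do none of this. Our Lyapunov function is a weighted version of the classical invariant of the replicator dynamic [12], and the volume argument for one observation goes back to Eshel and Akin [6].

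Section two describes the model and Section three gives examples. Section four contains i) and ii), Section five contains iii), and Section six contains iv). The two longer proofs are in the Appendix.

## 2 The Setting

There are two infinite populations, with $n\ge2$ and $m\ge2$ actions. In each round individuals of opposite populations are matched at random in pairs. When action $i$ meets action $j$, the two individuals receive random payoffs with finite support in $[0,1]$ and means $A_{ij}$ and $B_{ij}$. Payoffs in different matches are independent. Given this normalization, we call the game *zero-sum* if $A_{ij}+B_{ij}=1$ for all $i,j$, and we then write $v$ for the value of $A$.

A *state* $z=(p,q)$ lists the shares of the actions in the two populations. The set of states is $\Sigma$. A state is *interior* if all shares are positive. We write
$$x_i=(Aq)_i,\qquad y_j=(pA)_j,\qquad u=pAq .$$

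After each round an individual may revise her action with probability $h$. She then observes the actions and payoffs of two others in her own population. With probability $1-\lambda$ they are drawn at random from the whole population. With probability $\lambda$ both are drawn at random from her peers. She is not told which case occurred.

We speak of *random sampling* if $\lambda=0$ and of *peer sampling* if $\lambda>0$. Peer sampling is our addition to Schlag's model; one may think of firms that tend to hear from firms with the same kind of customer. Since matching is random, actions among peers are distributed as in the whole population. Hence each class of peers faces an ordinary multi-armed bandit.

A rule is *imitating* if it only switches to observed actions. Let $\sigma:[0,1]\to(0,\infty)$ be a *switching rate*. Under the rule $F^\sigma$, an individual who earned $\theta$ and observes payoffs $\theta'$ and $\theta''$ imitates the first and the second observed individual with probabilities
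$$\tfrac12\sigma(\theta'')[\theta'-\theta]_+\qquad\text{and}\qquad\tfrac12\sigma(\theta')[\theta''-\theta]_+ .$$
Otherwise she keeps her action. We require these probabilities to sum to at most one.

Consider a bandit with means $\pi_i$ and average $\bar\pi=\sum p_i\pi_i$. Since $[\theta'-\theta]_+-[\theta-\theta']_+=\theta'-\theta$, the net flow into action $i$ is
$$\bar\sigma\,p_i(\pi_i-\bar\pi),\tag{1}$$
where $\bar\sigma$ is the average of $\sigma$ over the realized payoffs. Thus $F^\sigma$ is *improving*: it never lowers the average expected payoff in a bandit. Any imitating rule that satisfies Schlag's condition [16, equation (1)] with the same $\sigma$ for all actions has the same net flows.

Let $G(z)$ be the vector of net flows in the game. The state evolves in rounds according to
$$z^{t+1}=z^t+hG(z^t),\tag{2}$$
and, in the limit of rare revisions, according to
$$\dot z=G(z).\tag{3}$$

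A rule has *speed* $s$ if its net flows in every bandit are $s(\bar\pi)p_i(\pi_i-\bar\pi)$. Suppose that both populations use such a rule in a zero-sum game. Summing over the classes of peers gives
$$\dot p_i=p_i\sum_jq_ja_j(A_{ij}-y_j),\qquad \dot q_j=q_j\sum_ip_ib_i(x_i-A_{ij}),\tag{4}$$
where
$$a_j=\lambda s(y_j)+(1-\lambda)s(u),\qquad b_i=\lambda s(1-x_i)+(1-\lambda)s(1-u).$$

We call $s$ *declining* if it is a rational function with $s>0$ and $s'<0$ on $[0,1]$. Throughout, $c$ and $C$ are positive constants that may change from line to line.

## 3 Examples

If $\sigma$ is affine, then $F^\sigma$ has speed $s=\sigma$ by (1). The case $\sigma\equiv1$ is *proportional imitation* and yields the replicator dynamic for every $\lambda$.

*Adjusted proportional imitation* is the case $\sigma(\theta)=2-\theta$. Its speed is declining. Feasibility of $F^\sigma$ requires $\sigma(0)\le2$ and $\sigma(1)\le1$, so this is the largest affine switching rate. For this rule the first equation in (4) reads
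$$\frac{\dot p_i}{p_i}=(2-u)(x_i-u)+\lambda\sum_j\big[q_j(u-y_j)\big](A_{ij}-y_j).\tag{5}$$
The term in square brackets is the replicator motion of the opponents. So the sum is the rate at which their learning would change the advantage of action $i$.

The *sequential proportional observation* rule with $M$ observations [11] has speed $\sum_{l<M}(1-\theta)^l$, which is declining for $M\ge2$. Maynard Smith's *adjusted replicator dynamic* with background fitness $\beta>0$ corresponds to $\lambda=0$ and the declining speed $1/(\beta+\theta)$.

## 4 Selection Among the Rules

Fix a zero-sum game and a positive speed $s$. Put $a=s(v)$ and $b=s(1-v)$. For a reference state $\tilde z=(\tilde p,\tilde q)$ let
$$H_{\tilde z}(z)=\frac1a\sum_i\tilde p_i\log\frac{\tilde p_i}{p_i}+\frac1b\sum_j\tilde q_j\log\frac{\tilde q_j}{q_j}.$$
Define
$$\chi_1(\theta)=\Big(1-\frac{s(\theta)}a\Big)(\theta-v),\qquad \chi_2(\theta)=\Big(\frac{s(1-\theta)}b-1\Big)(\theta-v).$$

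**Lemma 1** *Along (4), $\dot H_{\tilde z}=-Q-R_{\tilde z}$, where*
$$Q=\lambda\Big[\sum_jq_j\chi_1(y_j)+\sum_ip_i\chi_2(x_i)\Big]+(1-\lambda)\big[\chi_1(u)+\chi_2(u)\big],$$
$$R_{\tilde z}=\sum_jq_j\frac{a_j}a\big((\tilde pA)_j-v\big)+\sum_ip_i\frac{b_i}b\big(v-(A\tilde q)_i\big).$$

**Proof.** Differentiation gives
$$\dot H_{\tilde z}=-R_{\tilde z}+\sum_jq_j\frac{a_j}a(y_j-v)-\sum_ip_i\frac{b_i}b(x_i-v).$$
Subtract $\sum_jq_j(y_j-v)-\sum_ip_i(x_i-v)$, which is zero, and insert the definitions of $a_j$ and $b_i$. ■

If $\tilde z$ is an equilibrium, then $R_{\tilde z}\ge0$. If $s$ is declining, then $\chi_1$ and $\chi_2$ lie between two positive multiples of $(\theta-v)^2$. Under random sampling, $Q$ therefore only measures how far the *average* payoff is from the value. Under peer sampling it measures this for every action in use:
$$cW\le Q\le CW,\qquad W=\sum_ip_i(x_i-v)^2+\sum_jq_j(y_j-v)^2 .\tag{6}$$

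**Theorem 1** *Let $\lambda>0$ and let $s$ be declining. Consider any zero-sum game.*

*(a) Every interior solution of (3) converges to a Nash equilibrium $z^\infty$, and $|z(t)-z^\infty|\le Ce^{-ct}$. Every action not used in $z^\infty$ earns strictly less against it than the actions used.*

*(b) For each compact set of interior initial states there is $h_0>0$ such that the same holds for (2) whenever $0<h\le h_0$.*

**Proof.** (in Appendix A)

The constants depend on the game, $s$, $\lambda$ and the initial state, and in (b) also on $h$. We make no claim about rounds in which everybody revises.

In a bandit, many switching rates are improving. Peer sampling in zero-sum games selects among them.

**Theorem 2** *Let $\lambda>0$ and let both populations use $F^\sigma$. Then every interior solution of (3) converges to a Nash equilibrium in every zero-sum game if and only if $\sigma$ is affine and strictly decreasing.*

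**Proof.** The 'if' statement follows from Theorem 1.

Suppose that $\sigma$ is not affine. Then there is $\mu\in(0,1)$ with
$$d:=\sigma(\mu)-(1-\mu)\sigma(0)-\mu\sigma(1)\ne0 .$$
Consider the following $2\times2$ game. With probability $\frac12$, player one receives $1$ if $i=j$ and $0$ otherwise. With probability $\frac12$, she receives $\mu$ if $j=1$, and a payoff in $\{0,1\}$ with mean $\mu$ if $j=2$. Player two receives one minus this payoff.

The unique equilibrium has all shares equal to $\frac12$. In this state the averages $\bar\sigma$ in the two classes of peers in population one differ by $d/2$. Moreover, $A_{11}-y_1=\frac14$ and $A_{12}-y_2=-\frac14$. Hence (1) gives $\dot p_1=\lambda d/32\ne0$. The equilibrium is not a rest point, so no solution converges to it.

Suppose now that $\sigma$ is affine and nondecreasing. Then $Q\le0$. In Matching Pennies $R_{z^*}=0$ for the equilibrium $z^*$. So $H_{z^*}$ never decreases, and no other state converges to $z^*$. ■

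## 5 Random Sampling

We now return to the sampling in [16]. For $\lambda=0$ and an arbitrary game, (3) becomes
$$\dot p_i=s(pAq)\,p_i\big((Aq)_i-pAq\big),\qquad \dot q_j=s(pBq)\,q_j\big((pB)_j-pBq\big).\tag{7}$$
For $s(\theta)=2-\theta$ this is the continuous time version of equation (5) in [16].

Theorem 1 fails here. In Rock–Scissors–Paper with payoffs $0,\frac12,1$, the set $p=q$ is invariant. On this set $u=v$, so $H_{z^*}$ is constant by Lemma 1. However, such games are exceptional, and convergence in the others survives perturbations that destroy the zero-sum structure.

**Theorem 3** *Let $\lambda=0$, let $s$ be declining, and fix $n$ and $m$. Among games $(A,B)$ with entries in $(0,1)$ there is an open set $\mathcal O$ with the following properties.*

*(a) $\mathcal O$ contains every such zero-sum game whose matrix $A$ lies outside the zero set of a certain nonzero polynomial.*

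*(b) Every game in $\mathcal O$ has a unique Nash equilibrium $z^*$, and every interior solution of (7) satisfies $|z(t)-z^*|\le Ct^{-1/2}$.*

*(c) If in addition $z^*$ is completely mixed and $z(0)\ne z^*$, then $|z(t)-z^*|\ge ct^{-1/2}$ for large $t$.*

**Proof.** (in Appendix B)

The main difficulty is to exclude orbits along which the average payoff always equals the value. We do so by a dimension count. It reduces the question to games in which each population faces a multi-armed bandit, where the dynamic can be solved. The argument does not give the polynomial in (a) explicitly.

## 6 Other Sample Sizes

We next show that one observation is too few, and that under random sampling further observations do not improve the order of convergence.

A completely mixed equilibrium is *regular* if $n=m$ and both $A$ and $B$ become nonsingular when bordered by a row and a column of ones, with a zero in the corner. In a bandit, proportional imitation raises the average payoff by $\operatorname{Var}_p(\pi)=\sum p_i(\pi_i-\bar\pi)^2$. Call a rule *responsive* if it raises the average payoff by at least $c\operatorname{Var}_p(\pi)$ in every bandit and state, for a fixed $c>0$. All rules in Section three are responsive.

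**Theorem 4** *Consider (3) in an arbitrary game.*

*(a) Let $\lambda\in[0,1]$ and let both populations use imitating rules with one observation. Then only pure states can be asymptotically stable.*

*(b) Let $\lambda=0$ and let both populations use responsive rules with any finite number of observations. If $z^*$ is a regular completely mixed equilibrium, then $\limsup_{t\to\infty}\sqrt t\,|z(t)-z^*|>0$ for almost every initial state.*

**Proof.** (a) The dynamic has the form $\dot p_i=p_i(Sp)_i$. Here $S_{ik}$ is the probability of switching from $k$ to an observed $i$, minus the reverse probability. So $S$ is antisymmetric and depends only on $q$. In the coordinates $\eta_i=\log(p_i/p_n)$,
$$\sum_{i<n}\frac{\partial\dot\eta_i}{\partial\eta_i}=\sum_ip_i\big[S_{ii}-S_{ni}-(Sp)_i+(Sp)_n\big]=0 .$$
The same holds for population two, and on every face of $\Sigma$. Thus the flow preserves volume in these coordinates on the relative interior of every face. A state that is not pure lies in the relative interior of a face of positive dimension. It therefore cannot be asymptotically stable.

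(b) The field $G=(G^1,G^2)$ is polynomial. Since $Aq^*$ is constant and the entries of $G^1$ sum to zero,
$$G^1(p,q)\cdot A(q-q^*)\ge c\operatorname{Var}_p(Aq).$$
Put $q=q^*+\varepsilon\eta$ with $\sum\eta_j=0$. The terms of order $\varepsilon$ give $G^1(p,q^*)\cdot A\eta=0$. By regularity, $G^1(p,q^*)=0$ for all $p$. The terms of order $\varepsilon^2$ then show that $\partial G^1/\partial q$ is injective at $z^*$. The same applies to $G^2$. Hence the Jacobian $\mathcal J$ at $z^*$ is invertible and has trace zero.

Let $w=z-z^*$. Then $\dot w=\mathcal Jw+O(|w|^2)$, and for some linear form $\ell$,
$$\operatorname{div}G=\ell(w)+O(|w|^2)=\frac d{dt}\,\ell(\mathcal J^{-1}w)+O(|w|^2).$$
By Liouville's formula, the flow $\varphi_t$ satisfies
$$\log\det D\varphi_t\ge-C-C\int_0^t|w|^2 .$$

Choose $\varepsilon>0$ with $C\varepsilon^2<1$. Let $X_T$ be the set of initial states with $|w(t)|\le\varepsilon t^{-1/2}$ for all $t\ge T$. For $t\ge T$,
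$$c_T\,t^{-C\varepsilon^2}\operatorname{vol}(X_T)\le\operatorname{vol}(\varphi_tX_T)=O\big(t^{-(n-1)}\big)$$
with $c_T>0$. So every $X_T$ is a null set. ■

The proof of (b) shows what peer sampling changes. Under random sampling, a population stands still when the opponents play their equilibrium strategy. Under peer sampling it keeps moving, through the last term in (5). The price is that improvement is guaranteed only against the action faced by each class of peers, and no longer against the opposing population as a whole.

## References

[1] H. Abdelraouf, V. Gupta and J. S. Shamma, Convergence of Payoff-Based Higher-Order Replicator Dynamics in Contractive Games, arXiv:2603.18219, 2026.

[2] A. W. Beggs, On the Convergence of Reinforcement Learning, *J. Econ. Theory* **122** (2005), 1–36.

[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] H. F. Bohnenblust, S. Karlin and L. S. Shapley, Solutions of Discrete, Two-Person Games, in *Contributions to the Theory of Games I*, Princeton University Press, 1950, 51–72.

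[5] M. Bowling and M. Veloso, Multiagent Learning Using a Variable Learning Rate, *Artificial Intelligence* **136** (2002), 215–250.

[6] I. Eshel and E. Akin, Coevolutionary Instability of Mixed Nash Solutions, *J. Math. Biol.* **18** (1983), 123–133.

[7] A. J. Goldman and A. W. Tucker, Theory of Linear Programming, in *Linear Inequalities and Related Systems*, Princeton University Press, 1956, 53–97.

[8] J. Grilli, G. Barabás, M. J. Michalska-Smith and S. Allesina, Higher-Order Interactions Stabilize Dynamics in Competitive Network Models, *Nature* **548** (2017), 210–213.

[9] R. Hartshorne, *Algebraic Geometry*, Springer, New York, 1977.

[10] J. Hofbauer and W. H. Sandholm, Stable Games and Their Dynamics, *J. Econ. Theory* **144** (2009), 1665–1693.

[11] J. Hofbauer and K. H. Schlag, Sophisticated Imitation in Cyclic Games, *J. Evol. Econ.* **10** (2000), 523–543.

[12] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*, Cambridge University Press, 1998.

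[13] B. Laslier and J.-F. Laslier, Reinforcement Learning from Comparisons: Three Alternatives Are Enough, Two Are Not, *Ann. Appl. Probab.* **27** (2017), 2907–2925.

[14] J. Maynard Smith, *Evolution and the Theory of Games*, Cambridge University Press, 1982.

[15] L. Mescheder, S. Nowozin and A. Geiger, The Numerics of GANs, *Advances in Neural Information Processing Systems* **30** (2017).

[16] K. H. Schlag, "Which One Should I Imitate?", University of Bonn, Disc. Paper **B-365**, 1996.

[17] K. H. Schlag, Why Imitate, and If So, How? A Boundedly Rational Approach to Multi-Armed Bandits, *J. Econ. Theory* **78** (1998), 130–156.

[18] C.-Y. Wei, C.-W. Lee, M. Zhang and H. Luo, Linear Last-Iterate Convergence in Constrained Saddle-Point Optimization, *International Conference on Learning Representations*, 2021.

[19] Optimistic Multiplicative Weights in Zero-Sum Games: Linear Convergence and Sharp Optimism Thresholds, arXiv:2612.48891.

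## A The Proof of Theorem 1

By strict complementarity [7], there is an equilibrium $z^\circ$ with supports $I$ and $J$ such that $(Aq^\circ)_i<v$ for $i\notin I$ and $(p^\circ A)_j>v$ for $j\notin J$. Call the actions not in $I$ or $J$ *outside* actions. Let $e(z)$ be their total share and let
$$r(z)^2=\sum_{i\in I}(x_i-v)^2+\sum_{j\in J}(y_j-v)^2,\qquad E=\{z\in\Sigma:\ e(z)=r(z)=0\}.$$

By (4), the growth rates $\dot p_i/p_i$ for $i\in I$ and $\dot q_j/q_j$ for $j\in J$ are $O(r+e)$. Hence $|G|\le C(r+e)$. For $\tilde z\in E$, only outside actions contribute to $R_{\tilde z}$, so $|R_{\tilde z}|\le Ce$. Moreover, $R_{z^\circ}\ge ce$.

**Step 1: Convergence.** The function $H_{z^\circ}$ does not increase, so the shares of the actions in $I$ and $J$ stay bounded away from zero. By (6), $Q\ge cr^2$, and thus
$$\dot H_{z^\circ}\le-c(r^2+e).$$
Therefore $r^2+e$ is integrable. Being Lipschitz in $t$, it tends to zero.

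Let $z^\infty$ be an accumulation point. It lies in $E$ and has supports $I$ and $J$. Put $H=H_{z^\infty}$. Since $H\ge0$ and $\dot H\le Ce$ with $e$ integrable, $H(z(t))$ converges. The limit is zero along a subsequence, hence it is zero. Pinsker's inequality and the log-sum inequality give
$$H\ge c|z-z^\infty|^2,\qquad H\ge ce .\tag{8}$$
So $z(t)\to z^\infty$.

At $z^\infty$ the growth rates are $a(x_i-v)$ and $b(v-y_j)$. None is positive, because shares are positive and bounded along the solution. Thus $z^\infty$ is an equilibrium.

**Step 2: Contraction towards $E$.** Let $\hat z$ arise from $z$ by transferring the outside shares to one fixed action in $I$ and one in $J$. Put $w=\hat z-z^\infty$. This vector lies in the tangent space $\mathcal T$ of the face $\{e=0\}$. Equip $\mathcal T$ with the inner product given by the Hessian of $H$ at $z^\infty$.

On the face, $r$ is a seminorm of $w$. Let $\mathcal T_0$ be its kernel, and let $\xi$ be the orthogonal projection of $w$ on $\mathcal T_0^\perp$. Then $r\ge c|\xi|$ on the face, and $r\le C(|\xi|+e)$ everywhere.

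Let $\mathcal J$ be the Jacobian at $z^\infty$ of the dynamic on the face. There $\dot H=-Q\le-cr^2$ near $z^\infty$. Comparing quadratic terms yields $\langle\xi,\mathcal J\xi\rangle\le-c|\xi|^2$ for $\xi\in\mathcal T_0^\perp$. Since $G$ vanishes at $z^\infty+w-\xi\in E$ for small $w$,
$$\dot w=\mathcal J\xi+O(|w||\xi|)+O(e).$$
For large $t$ it follows, in the sense of right derivatives, that
$$\frac d{dt}|\xi|\le-c|\xi|+Ce .\tag{9}$$

**Step 3: Outside actions are strictly worse.** Suppose that some outside actions have growth rate zero at $z^\infty$. Let $e_0>0$ be their total share and put $e_1=e-e_0$. Then $\dot e_0/e_0\to0$, while $\dot e_1\le-ce_1$ for large $t$. Hence $e_1/e_0\to0$ and $\dot e/e\to0$. By (9), the ratio $|\xi|/e$ stays bounded, so $r\le Ce$.

The actions counted in $e_0$ do not contribute to $R_{z^\infty}$. For these actions, $x_i-v$ or $y_j-v$ is $O(|z-z^\infty|)$. Lemma 1, (6) and (8) therefore give
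$$|\dot H|\le C\big(r^2+e_0|z-z^\infty|^2+e_1\big)\le C(eH+e_1).$$
Let $\bar H(t)=\sup_{\tau\ge t}H(z(\tau))$. Integration to infinity gives, for large $t$,
$$\bar H(t)\le C\bar H(t)\int_t^\infty e\;+\;Ce_1(t).$$
The integral tends to zero, so $H\le Ce_1$ for large $t$. This contradicts $H\ge ce_0$ and $e_1/e_0\to0$.

**Step 4: The rate.** All outside actions have negative growth rates at $z^\infty$, so $e$ decays exponentially. By (9), so do $\xi$ and $r$. Since $|\dot z|\le C(r+e)$, part (a) follows.

**Step 5: Rounds.** Take $h$ so small that no share changes by more than half in one round. Expanding the logarithms gives, uniformly in $\tilde z\in E$,
$$H_{\tilde z}(z+hG)-H_{\tilde z}(z)=-h(Q+R_{\tilde z})+O\big(h^2(r+e)^2\big).\tag{10}$$
Let $K$ be a sublevel set of $H_{z^\circ}$ whose level exceeds all initial values by one. On $K$ we have $Q\ge cr^2$. For all $h$ below some $h_0$, the right side of (10) on $K$ is therefore at most $-ch(r^2+e)$ if $\tilde z=z^\circ$, and at most $-chr^2+Che$ for any $\tilde z\in E$.

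So the solution stays in $K$, and Step 1 applies with sums in place of integrals. In Step 2, the quadratic terms of (10) on the face give $|\xi+h\mathcal J\xi|^2\le(1-ch)|\xi|^2$. Thus (9) is replaced by
$$|\xi^{t+1}|\le(1-ch)|\xi^t|+Che(z^t).$$
In Step 3, the additional error in (10) is $O(e^2)$, hence $O(eH)$, so the same contradiction results. Step 4 is unchanged. ■

## B The Proof of Theorem 3

We use the following facts on semialgebraic sets [3]. Projections of such sets are semialgebraic. For a semialgebraic map, the points with a fiber of given dimension form a semialgebraic set. Over this set, the dimensions of base and fiber add. A semialgebraic set of less than full dimension lies in the zero set of a nonzero polynomial.

**Step 1: Orbits with constant payoff.** For an $n\times m$ matrix $M$ and $\rho>0$, where now $n,m\ge1$, consider
$$\dot p_i=p_i\big((Mq)_i-pMq\big),\qquad\dot q_j=\rho\,q_j\big(pMq-(pM)_j\big).\tag{11}$$
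Call an interior state *flat* if $pMq=0$ along its forward orbit.

**Lemma 2** *The pairs $(M,\rho)$ having a flat state that is not a rest point form a semialgebraic set. For irrational $\rho$, the corresponding set of matrices has dimension at most $nm-2$.*

**Proof.** The $k$-th time derivative $u_k$ of $pMq$ is a polynomial in $(M,\rho,p,q)$ and is homogeneous in $M$. By analyticity, a state is flat if and only if all $u_k$, $k\ge0$, vanish. By Hilbert's basis theorem, finitely many of these equations suffice. This proves the first claim.

Fix an irrational $\rho$ and an interior $(p,q)$. The equations $u_k=0$ define an algebraic cone $\mathcal C$ of *complex* matrices. Let $\mathcal L$ be the space of complex matrices of the form $M_{ij}=\alpha_i+\beta_j$. It has dimension $n+m-1$. We claim that $\mathcal C\cap\mathcal L=\{0\}$.

For $M\in\mathcal L$ put
$$f(t)=\sum_ip_ie^{\alpha_it},\qquad g(t)=\sum_jq_je^{-\rho\beta_jt}.$$
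Near $t=0$ the solution of (11) is $p_ie^{\alpha_it}/f(t)$, $q_je^{-\rho\beta_jt}/g(t)$. Its payoff is $f'/f-g'/(\rho g)$. So $M\in\mathcal C$ implies $g'/g=\rho f'/f$ as meromorphic functions on $\mathbb C$.

Residues of logarithmic derivatives are integers and $\rho$ is irrational, so $f$ has no zeros. By Hadamard's factorization theorem, $f=e^{\gamma t}$ for some $\gamma$, and then $g=e^{\rho\gamma t}$. Distinct exponentials are linearly independent, and all $p_i$ and $q_j$ are positive. Hence $\alpha_i=\gamma$ and $\beta_j=-\gamma$ for all $i,j$. Thus $M=0$, as claimed.

Every irreducible component of $\mathcal C$ contains $0$. If two irreducible varieties in $\mathbb C^N$ meet, their intersection has dimension at least the sum of their dimensions minus $N$ [9, Proposition I.7.1]. Therefore
$$\dim\mathcal C\le nm-(n+m-1).$$
The same bound holds for the real dimension of the real points of $\mathcal C$.

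States have dimension $n+m-2$. So the real triples $(M,p,q)$ with $(p,q)$ flat form a set of dimension at most $nm-1$. If $M$ has a flat state that is not a rest point, it has a whole arc of flat states. Such matrices therefore form a set of dimension at most $nm-2$. ■

**Step 2: Generic zero-sum games.** We show that four conditions hold outside the zero set of a nonzero polynomial in $A$.

*(G1) The equilibrium $z^*$ is unique, its supports $I$ and $J$ have the same size $k$, and all other actions are strictly worse.*

This is a semialgebraic condition, and it holds on an open dense set by [4].

*(G2) The square submatrices $A_S$ have nonzero sums of cofactors $d_S$, and the numbers $v_S=\det A_S/d_S$ are pairwise distinct.*

The rational function $v_S$ is nonconstant and invariant under permutations of the rows and of the columns of $S$. So it depends on exactly the entries in $S$, and different $S$ give different functions. Note that subtracting $v$ from all entries makes $A_S$ singular exactly when $v=v_S$. In particular $v=v_{I\times J}$. Also, $d_S\ne0$ means that the bordered matrix of $A_S$ is nonsingular.

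On $I\times J$, the singular value decomposition gives
$$A_{ij}-v=\sum_{l=1}^{k-1}\omega_l\,\phi_l(i)\,\psi_l(j).$$
Here the $\phi_l$ are orthonormal with mean zero under $p^*$, and the $\psi_l$ likewise under $q^*$.

*(G3) $\sum_l\kappa_l\omega_l\ne0$ for all integer vectors $\kappa$ with $0<\sum|\kappa_l|\le4$.*

The product of these sums is a symmetric polynomial in the $\omega_l^2$. Together with zero, the $\omega_l^2$ are the eigenvalues of $\operatorname{diag}(p^*)M\operatorname{diag}(q^*)M^{\top}$, where $M=(A_{ij}-v)_{I\times J}$. So for each choice of supports the product is a rational function of $A$. It is not identically zero, because with uniform $p^*$ and $q^*$ the $\omega_l>0$ can be chosen freely.

*(G4) Every solution of (7) in $\Sigma$ along which $u\equiv v$ is constant.*

Up to a change of time scale, such a solution solves (11) on its supports, with $M_{ij}=A_{ij}-v$ and $\rho(v)=s(1-v)/s(v)$. The value is a semialgebraic function of $A$, and $\rho$ is a rational function. So by Lemma 2, applied to each submatrix, the games violating (G4) form a semialgebraic set $X$. The part of $X$ with a given value $v$ has dimension at most $nm-2$ when $\rho(v)$ is irrational.

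Since $\rho$ is strictly increasing, the values for which this bound fails form a countable semialgebraic set, hence a finite one. The games with any one value form a set without interior. Thus $\dim X\le nm-1$.

Fix a zero-sum game $\Gamma$ satisfying (G1)–(G4). It suffices to prove (b) and (c) for all games $\Gamma'$ near $\Gamma$. By (G1), (G2) and upper hemicontinuity of equilibria, such a game has a unique equilibrium $z'$. It has supports $I$ and $J$, depends continuously on $\Gamma'$, and all other actions are strictly worse against it.

**Step 3: Local convergence.** Define $e$ and $\hat z$ as in Appendix A, and put $w=\hat z-z'$. We first work on the face $\{e=0\}$ and assume $k\ge2$. If $k=1$, put $L=0$ below.

For $\Gamma$, write
$$p_i=p_i^*\Big(1+\sum_l\alpha_l\phi_l(i)\Big),\qquad q_j=q_j^*\Big(1+\sum_l\beta_l\psi_l(j)\Big).$$
To first order, $\dot\alpha_l=a\omega_l\beta_l$ and $\dot\beta_l=-b\omega_l\alpha_l$. Put $\zeta_l=\beta_l/\sqrt{2b}+\mathrm i\,\alpha_l/\sqrt{2a}$ and $\nu_l=\sqrt{ab}\,\omega_l$. Then
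$$\dot\zeta_l=\mathrm i\nu_l\zeta_l+O(|w|^2),\qquad H_{z^*}=\sum_l|\zeta_l|^2+O(|w|^3),\qquad u-v=\sum_l\nu_l\operatorname{Im}\zeta_l^2 .$$

For $\Gamma'$, the Jacobian on the face has zero diagonal blocks. Its spectrum is thus symmetric about the imaginary axis. The eigenvalues $\pm\mathrm i\nu_l$ of $\Gamma$ are simple by (G3), so they remain on this axis under perturbation. We may therefore choose linear coordinates $\zeta_l$ and frequencies $\nu_l$, continuous in $\Gamma'$, with $\dot\zeta_l=\mathrm i\nu_l\zeta_l+O(|w|^2)$. The $\nu_l$ still satisfy the condition in (G3).

We now use the standard normal form construction. Let $D_j$ denote differentiation along the terms of degree $j+1$ of the vector field. Let $\Pi$ be the projection that retains only those monomials in $\zeta,\bar\zeta$ that are products of the $|\zeta_l|^2$. The operator $D_0$ is diagonal on monomials, and $\Pi D_0=0$. By (G3), $D_0$ is invertible on cubics and on quartics in the kernel of $\Pi$. Define
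$$L_2=\sum_l|\zeta_l|^2,\quad L_3=-D_0^{-1}D_1L_2,\quad N=D_1L_3+D_2L_2,\quad L_4=-D_0^{-1}(N-\Pi N).$$
The real polynomial $L=L_2+L_3+L_4$ depends continuously on $\Gamma'$ and satisfies
$$\dot L=\Pi N+O(|w|^5).$$

We evaluate $\Pi N$ at $\Gamma$. On the face, Lemma 1 gives
$$\dot H_{z^*}=-\gamma(u-v)^2+O(|w|^6),\qquad\gamma=-\frac{s'(v)}a-\frac{s'(1-v)}b>0 .$$
There are no cubic terms, so the cubic part of $H_{z^*}$ equals $L_3$. Applying $\Pi$ to the quartic terms yields
$$\Pi N=-\gamma\,\Pi\big[(u-v)^2\big]=-\frac\gamma2\sum_l\nu_l^2|\zeta_l|^4 .$$
This form is negative definite, and it remains so for $\Gamma'$ near $\Gamma$.

Off the face, $\dot w$ changes by $O(e)$, and $\dot e\le-ce$ near $z'$. So $V=L+e$ is comparable to $|w|^2+e$, and
$$\dot V\le-c|w|^4+C|w|e-ce\le-cV^2 .$$
These estimates hold on a neighborhood of $z'$ whose size is uniform in $\Gamma'$. Hence there is an open neighborhood $U$ of $z^*$ in $\Sigma$ such that, for all $\Gamma'$ near $\Gamma$, every solution that enters $U$ satisfies $V\le C/t$ for large $t$. This is the bound in (b).

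If the equilibrium is completely mixed, then $e=0$ and also $\dot V\ge-CV^2$. So $V\ge c/t$ for large $t$ unless $z(0)=z'$. This is the bound in (c).

**Step 4: Every interior solution enters $U$.** Keep the function $H=H_{z^*}$ of the game $\Gamma$. Along (7) for $\Gamma'=(A',B')$ we have $\dot H=-\Psi_{\Gamma'}$, where
$$\Psi_{\Gamma'}(z)=\frac{s(pA'q)}a\,(p^*-p)A'q+\frac{s(pB'q)}b\,pB'(q^*-q).$$
This function is continuous in $(z,\Gamma')$ on all of $\Sigma$, including the boundary. By Lemma 1 and (G1), $\Psi_\Gamma\ge0$. Equality holds only if $u=v$ and the supports $I'$, $J'$ of $z$ lie in $I$, $J$.

Suppose that $\Psi_\Gamma$ vanishes along the forward orbit of $z$ in $\Gamma$. By (G4), $z$ is a rest point. So $(A_{ij}-v)_{I'\times J'}$ has linearly dependent rows and linearly dependent columns. Its largest square submatrices are therefore singular. By (G2), $I'=I$ and $J'=J$, and then $z=z^*$.

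Since $\Sigma\setminus U$ is compact, there are $T,\delta>0$ such that the integral of $\Psi_\Gamma$ over $[0,T]$ is at least $2\delta$ along every solution for $\Gamma$ that starts in $\Sigma\setminus U$. By continuity, the corresponding integral is at least $\delta$ for all $\Gamma'$ near $\Gamma$.

Thus, as long as an interior solution for $\Gamma'$ stays outside $U$, the function $H$ falls by at least $\delta$ in each period of length $T$. Since $H$ is finite and nonnegative at interior states, the solution enters $U$. Taking for $\mathcal O$ the union of these neighborhoods of the games $\Gamma$ completes the proof. ■
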